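# Ranking - the best rate exponent in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex losses are used in ranking to make procedures computable, in the hope that fast rates carry over to the true $0-1$ risk. This paper determines how fast a computable procedure can be. The optimal ranking rule is assumed to be linear, the $d$ features are $b$-bit numbers with an arbitrary joint distribution, and the low noise condition holds with exponent $\beta$. A single polynomial-time algorithm, which does not know $\beta$, attains the rate $n^{-\rho}$ for every $\rho<\beta/(\beta+4)$, with a factor polynomial in $d$ and $b$. Unless sparse parities with noise can be learned efficiently, no polynomial-time procedure attains an exponent above $\beta/(\beta+4)$. Exhaustive search attains $(\beta+1)/(\beta+2)$. Thus exponents above $1/2$ are statistically possible for every $\beta$, but computationally possible exactly when $\beta>4$.

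**Keywords**—linear ranking rule, low noise condition, computational-statistical gap, U-statistic, ellipsoid method, parity with noise

## I. Introduction

A ranking rule predicts which of two objects has the larger label. Clémençon, Lugosi and Vayatis [1] proved that, under low noise conditions, minimizers of the empirical $0-1$ risk converge faster than $1/\sqrt n$. These minimizers are hard to compute. Rejchel [2] therefore studied convex risk minimizers, obtained the rate $\ln n/n$ for their convex excess risk, and raised the question of their accuracy for the $0-1$ loss. Calibration inequalities [3] answer it only up to an approximation term, which need not vanish even when the best of all ranking rules is linear. So the underlying problem remains: can a ranking procedure be efficient and also have a fast rate for the true risk?

Much is known in classification. For arbitrary feature distributions, halfspaces with bounded noise can be learned efficiently up to the noise level [4], [5], but not up to the optimal error, under a cryptographic assumption [6]. Under the low noise condition, polynomial-time algorithms are known for well-behaved distributions, such as log-concave ones [7], [8]. They were applied to pairwise comparisons in [9]. Reliable learning from comparisons whose errors are drawn separately for each pair was studied in [10]. These works do not determine the best rate of an efficient ranking procedure.

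Here its exponent is found for linear rules. Let $\pi(h)$ be the probability that two objects have different features and their order can be predicted only with an advantage below $h$. Up to factors polynomial in the size of a feature vector and an arbitrarily small power of $n$, the excess risks of exhaustive search and of the new algorithm are at most

$$\inf_h\Big(\sqrt{\frac{\pi(h)}n}+\frac1{nh}\Big)\qquad\text{and}\qquad \inf_h\Big(\sqrt{\pi(h)}+\frac1{nh^2}\Big),$$

respectively. For $\pi(h)\le h^\beta$ the second expression gives $n^{-\beta/(\beta+4)}$, and a reduction shows that this exponent cannot be improved in polynomial time. The lower bound covers every efficient method, including convex risk minimization with any loss and any family of rules.

Several ideas are borrowed. Outlier removal comes from [11], [12], reweighting by squares of polynomials from [7], and passing reliable comparisons to a linear program from [10]. Hiding a conjunction behind a parity goes back to statistical query lower bounds [13], [5].

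Section II introduces the model. Section III gives an algorithm that orders almost all pairs of the sample. Hard distributions are constructed in Section IV. The main theorems and two examples are in Section V.

## II. Problem of ranking

Let $(X,Y),(X',Y'),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed. The label $Y$ is real and $X\in\mathbb Z^d\cap[-2^b,2^b]^d$, where $d\ge2$, $b\ge1$ and $n\ge4$. Put

$$D=d(b+\ln n).$$

The letter $C$ denotes absolute constants, which may change from line to line, and $|\cdot|$ denotes the euclidean norm of a vector or a tensor.

A rule $f$ predicts $Y>Y'$ if $f(X,X')>0$, and $Y<Y'$ otherwise. Its risk is

$$L(f)=P(Y>Y',\,f(X,X')\le0)+P(Y<Y',\,f(X,X')>0),$$

and $L_n(f)$ is the corresponding U-statistic. Linear rules are $f_w(x,x')=w^T(x-x')$. Define

$$\omega(x,x')=\mathbf E[\operatorname{sgn}(Y-Y')\mid X=x,X'=x'].$$

It is assumed throughout that, for some $\theta\in\mathbb R^d$ and all $x,x'$ in the support of $X$,

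$$\theta^Tx\ge\theta^Tx'\quad\Longrightarrow\quad\omega(x,x')\ge0. \tag{1}$$

Then $f_\theta$ is optimal among all rules, and the excess risk is

$$\mathcal E(f)=L(f)-L(f_\theta)=\mathbf E\,|\omega(X,X')|\,\mathbb I[f\text{ and }f_\theta\text{ predict differently}]. \tag{2}$$

The noise is described by $\pi(h)=P(X\ne X',\ |\omega(X,X')|<h)$. The low noise condition with exponent $\beta\in(0,\infty)$ and constant $A\ge1$ is

$$\pi(h)\le(Ah)^\beta\quad\text{for all }h>0. \tag{3}$$

*Definition 1:* An exponent $\rho>0$ is *attainable* for $\beta$ if there are a constant $a$ and a randomized algorithm with the following properties. The algorithm runs in time polynomial in the bit length of the sample and returns a rule $f_n$ that can be evaluated in polynomial time. For all $d,b,n$ and all distributions satisfying (1) and (3) with $A=1$, with probability at least $2/3$

$$\mathcal E(f_n)\le(db)^a\,n^{-\rho}. \tag{4}$$

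Bernstein's inequality holds for U-statistics [14]: if $|g|\le1$, then with probability at least $1-2e^{-y}$

$$|U_n(g)-\mathbf Eg|\le C\big(\sqrt{y\,\mathbf Eg^2/n}+y/n\big). \tag{5}$$

Two standard consequences will be needed. Write $t_i=\theta^TX_i$.

*Lemma 2:* (a) Let $f_n$ minimize $L_n$ over a fixed finite family $\mathcal F$ of linear rules. With probability at least $1-2|\mathcal F|e^{-y}$, for every $h\in(0,1]$

$$\mathcal E(f_n)\le3\min_{f\in\mathcal F}\mathcal E(f)+C\Big(\sqrt{\frac{y\,\pi(h)}n}+\frac y{nh}\Big).$$

(b) With probability at least $1-1/n$, for every $w\in\mathbb R^d$

$$\mathcal E(f_w)\le\frac C{n^2}\,\#\{(i,j):t_i<t_j,\ w^TX_i\ge w^TX_j\}+\frac{CD^2}n.$$

*Proof:* Let $g$ be the difference between the losses of $f$ and $f_\theta$. By (2), $\mathbf Eg^2\le\pi(h)+\mathcal E(f)/h$. The right side of (5) is therefore at most $\mathcal E(f)/2+C(\sqrt{y\pi(h)/n}+y/(nh))$. A union bound gives (a).

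For (b) take $g_w=\mathbb I[\theta^TX<\theta^TX',\ w^TX\ge w^TX']$. By (2), $\mathcal E(f_w)\le2\mathbf Eg_w$. By (5), $\mathbf Eg_w\le2U_n(g_w)+Cy/n$. Sauer's lemma, applied to the finite set of possible differences $X-X'$, shows that there are at most $\exp(Cd^2b)$ different kernels $g_w$. Take $y=CD^2$ and a union bound. ■

Part (a), applied to all linear rules with $y=Cd^2b$ and $h=(y/n)^{1/(\beta+2)}$, shows that exhaustive search satisfies (4) with $\rho=(\beta+1)/(\beta+2)$. This is the exponent known from [1].

## III. Ordering the sample

Fix an integer $k\ge0$ with $d^k\le n$ and rational numbers $h,\varepsilon\in(0,1]$. The algorithm of this section runs in polynomial time for any such parameters. Its accuracy is analyzed under the condition

$$\pi(h)\le\varepsilon^2. \tag{6}$$

Write $[n]=\{1,\dots,n\}$, $s_{ij}=\operatorname{sgn}(Y_i-Y_j)$ and $\omega_{ij}=\omega(X_i,X_j)$. The average over $(i,j)\in I\times J$ is denoted by $\operatorname{Av}_{I\times J}$. The notation $I\preceq J$ means that $\max_It\le\min_Jt$.

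The main step finds, inside a given large set, two large subsets $S_-\preceq S_+$. Repeating this step locates the order statistics of $t$.

One elementary fact is used twice. For a rational positive definite matrix $\Gamma$, one can compute a rational square matrix $H$ such that

$$v^T\Gamma v\le|H^Tv|^2\le4v^T\Gamma v\quad\text{for all }v. \tag{7}$$

It suffices to diagonalize $\Gamma$ by symmetric Gaussian elimination and round the square roots of the diagonal entries up to powers of two.

### A. Subsets used by the algorithm

Put $\Lambda=(d+1)\lceil\log_2(n(d+1)4^b)\rceil$, $\kappa=2(d+1)(\Lambda+1)$ and $\lambda=1/(4\kappa)$. The next lemma is a version of outlier removal [11], [12].

*Lemma 3:* For a nonempty $B\subset[n]$ one can compute, from the features alone and in polynomial time, a subset $B^\circ$ with $|B^\circ|\ge|B|/2$ and an affine map $X_i\mapsto z_i\in\mathbb Q^d$ with the following properties. The differences $\zeta_{ij}=z_i-z_j$ satisfy $|\zeta_{ij}|\le1$ on $B^\circ\times B^\circ$. Either $t$ is constant on $B^\circ$, or there are $c>0$ and a unit vector $u$ such that

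$$t_i-t_j=c\,u^T\zeta_{ij}\ \ (i,j\in B^\circ),\qquad \operatorname{Av}_{B^\circ\times B^\circ}(u^T\zeta_{ij})^2\ge\lambda^2. \tag{8}$$

*Proof:* Let $x_i=(1,X_i)$, and let $G=\sum x_ix_i^T$, where the sum runs over the current set. Starting from $B$, remove one index at a time, as long as some index has $\ell_i=x_i^TG^+x_i>\kappa/|B|$. Here $G^+$ is the pseudoinverse. Since $\ell_i\le1$, nothing is removed if $|B|\le\kappa$.

The product of the nonzero eigenvalues of $G$ is a sum of principal minors, so it is a positive integer. It is at most $(\operatorname{tr}G)^{d+1}\le e^\Lambda$. A removal lowers the rank if $\ell_i=1$, and otherwise multiplies this product by $1-\ell_i\le e^{-\kappa/|B|}$. For $|B|>\kappa$ the number of removals is therefore at most

$$(d+1)(1+\Lambda|B|/\kappa)\le|B|/2.$$

Let $B^\circ$ be the remaining set. By the Cauchy-Schwarz inequality, every affine function $\phi$ satisfies $\phi(X_i)^2\le\kappa\operatorname{Av}_{j\in B^\circ}\phi(X_j)^2$ for $i\in B^\circ$. Using (7), choose centered rational coordinates $z'_i$ on the affine hull of these points, with a covariance matrix whose eigenvalues lie in $[1,4]$. The choice $\phi(X_j)=(z_i')^Tz'_j$ gives $|z_i'|\le2\sqrt\kappa$. The vectors $z_i=\lambda z_i'$, padded with zeros, have all the required properties. ■

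Let $\gamma$ be the largest power of two not exceeding $\tau(h/2)^{1/(2k+1)}/(6d^2)$, where

$$\tau=\frac{\lambda^4}{5000d},\qquad\delta=\frac{h\tau^{2k+1}}{60d^2},\qquad K=\frac{128}{\lambda^2\gamma}. \tag{9}$$

A *slab* of $B$ is a nonempty set $I=\{i\in B^\circ:a\le w^Tz_i<a'\}$. If $\bar z$ and $\Sigma$ are the mean and the covariance matrix of $(z_i)_{i\in I}$, then the *core* of $I$ is

$$\{i\in I:(z_i-\bar z)^T\Sigma^+(z_i-\bar z)\le8d/\lambda^2\}.$$

By Markov's inequality the core misses at most a fraction $\lambda^2/8$ of $I$. Slabs and their cores are called *pieces* of $B$. By Sauer's lemma a set has at most $2(n+1)^{2d+2}$ pieces.

A nonempty set is *reachable* if it is obtained from $[n]$ in at most $1+K^2\ln n$ steps, each of which deletes a piece, or a piece of a piece, of the current set. An *atom* is a nonempty set $\{i:X_i=x\}$.

Let $\mathcal S$ consist of the reachable sets, their pieces, the pieces of their pieces, and the atoms. This family does not depend on the labels, and $\ln|\mathcal S|\le CdK^2\ln^2n$. Hence one can fix a nonrandom integer $y\le CdK^2\ln^2n$ with $(2|\mathcal S|^2+n+1)e^{-y}\le1/n$. Put

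$$N=\lceil4n\varepsilon/\tau+49y/\delta^2\rceil,\qquad M=K^2N. \tag{10}$$

A pair $(i,j)$ is *weak* if $X_i\ne X_j$ and $|\omega_{ij}|<h$. An index is *light* if its atom has fewer than $N$ elements.

*Lemma 4:* Under (6), the following hold with probability at least $1-1/n$.

(a) If $I,J\subset[n]$ have at least $N$ elements each, then at most a fraction $\tau$ of $I\times J$ is weak.

(b) Every level set of $t$ contains at most $2N$ light indices.

(c) If $I,J\in\mathcal S$ have at least $N$ elements each, then $|\operatorname{Av}_{I\times J}(s_{ij}-\omega_{ij})|\le\delta$.

(d) If $B,I\in\mathcal S$, $I\subset B^\circ$ and $|I|\ge N$, then, in the coordinates of $B$,

$$\big|\operatorname{Av}_{I\times I}(s_{ij}-\omega_{ij})\,\zeta_{ij}^{\otimes(2k+1)}\big|\le\delta.$$

*Proof:* Call $i$ bad if, given $X_i$, it forms a weak pair with an independent object with probability above $\varepsilon$. By (6) and Markov's inequality, an index is bad with probability at most $\varepsilon$. A binomial variable with mean at most $n\varepsilon$ exceeds $\Delta=2n\varepsilon+y$ with probability at most $e^{-y}$. So, outside an event of probability $(n+1)e^{-y}$, there are at most $\Delta$ bad indices and every other index has at most $\Delta$ weak partners.

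The fraction in (a) is then at most $\Delta/|I|+\Delta/|J|\le\tau$. By (1), two indices in one level set of $t$ belong to the same atom or form a weak pair. A level set containing a light index that is not bad thus has at most $N+\Delta\le2N$ elements. Any other level set has at most $\Delta$ light indices. This proves (b).

Now condition on the features. Let $F=\operatorname{Av}_{I\times J}(s_{ij}-\omega_{ij})\phi_{ij}$, where the $\phi_{ij}$ are fixed vectors of norm at most one. Then $\mathbf EF=0$. Changing $Y_l$ moves $F$ by at most

$$c_l=2\,\mathbb I[l\in I]/|I|+2\,\mathbb I[l\in J]/|J|,\qquad\text{and}\qquad\sum_lc_l^2\le16/N.$$

Orthogonality of martingale differences gives $\mathbf E|F|\le4/\sqrt N$. By the bounded differences inequality, $|F|\le7\sqrt{y/N}\le\delta$ with probability at least $1-e^{-y}$. A union bound gives (c) and (d). ■

All claims of correctness in the rest of this section refer to the event of Lemma 4.

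Let $I,J\in\mathcal S$ have at least $N$ elements each. In a *vote* between them, $I$ wins if $\operatorname{Av}_{I\times J}s_{ij}\ge0$, and $J$ wins otherwise. If $\max_It<\min_Jt$, then (a) and (c) bound this average by $-(1-\tau)h+\delta<0$. The opposite case is symmetric. Therefore

$$\max_{\text{winner}}t\ \ge\ \min_{\text{loser}}t. \tag{11}$$

### B. To split a set

The shallow-cut ellipsoid method is used in the following form ([15], Theorem 3.3.9 and its proof). Write $\|g\|_\Gamma=\sqrt{g^T\Gamma g}$.

*Theorem 5:* There is an algorithm that generates rational ellipsoids $\{v:(v-w)^T\Gamma^{-1}(v-w)\le1\}$, beginning with the ball $|v|\le2$. After each ellipsoid an oracle either stops it or supplies a nonzero rational vector $g$. It ends within $\operatorname{poly}(d,\ln(1/\delta))$ steps, in oracle-polynomial time. Suppose that a ball of radius $\delta$ lies in the first ellipsoid, and that its points $v$ satisfy

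$$g^T(v-w)\ge-\|g\|_\Gamma/(d+1) \tag{12}$$

for every supplied $g$. Then this ball lies in all the ellipsoids, and the algorithm ends because the oracle stops it.

*Theorem 6:* There is a polynomial-time procedure that, given $B$, returns pieces $S_-,S_+$ of $B$, not necessarily distinct, with at least $|B|/K$ elements each. If $B$ is a reachable set or a piece of one, and $|B|\ge KN$, then $S_-\preceq S_+$.

*Proof: The procedure.* Run the ellipsoid method with the following oracle. If $|w|>2$, supply $g=-w$. Otherwise divide $B^\circ$ into slabs according to the value of $\lfloor w^Tz_i/\gamma\rfloor$. There are at most $4/\gamma$ of them. Call a slab large if it has at least $\lambda^2\gamma|B^\circ|/32$ elements. The cores of the large slabs have at least $|B|/K$ elements each, and together they miss at most a fraction $\lambda^2/4$ of $B^\circ$.

For a large slab $I$ and a tensor $q\in(\mathbb R^d)^{\otimes k}$ put

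$$\hat g(q)=\operatorname{Av}_{I\times I}\,s_{ij}\,\langle q,\zeta_{ij}^{\otimes k}\rangle^2\,\zeta_{ij}.$$

With $H$ from (7), consider the $2d$ quadratic forms

$$q\longmapsto2(d+1)\big(w^T\hat g(q)+2\delta|q|^2\big)\pm\big(H^T\hat g(q)\big)_l,\qquad l=1,\dots,d. \tag{13}$$

They have $d^k\le n$ variables. In polynomial time, Gaussian elimination either shows that such a form is nonnegative or finds a rational $q$ at which it is negative. If such a $q$ is found for some large slab, supply $\hat g(q)$, which is necessarily nonzero. Otherwise stop.

After stopping, hold one vote for every pair of cores of large slabs. Let $S_+$ be a core with the most wins and $S_-$ a core with the most losses. If the method ends without being stopped, return $S_-=S_+=B^\circ$.

If $t$ is constant on $B^\circ$, any such output is correct. So let $u$ be as in (8).

*The cuts are valid.* It is checked that (12) holds on the ball $|v-u|\le\delta$. This is clear for $g=-w$ with $|w|>2$. Define $\bar g(q)$ like $\hat g(q)$, with $\omega_{ij}$ in place of $s_{ij}$. Then $u^T\bar g(q)\ge0$ by (1), $|\hat g(q)-\bar g(q)|\le\delta|q|^2$ by Lemma 4(d), and $|\hat g(q)|\le|q|^2$. Hence $v^T\hat g(q)\ge-2\delta|q|^2$. If one of the forms (13) is negative at $q$, then (7) gives

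$$w^T\hat g(q)+2\delta|q|^2<\|\hat g(q)\|_\Gamma/(d+1),$$

and (12) follows. By Theorem 5 the oracle stops at an ellipsoid containing $u$.

*The function $u^Tz$ is almost constant on each core.* Fix a large slab $I$ at the moment of stopping. Evaluate $\hat g$ and $\bar g$ at $q=u^{\otimes k}$, and put $\xi_{ij}=|u^T\zeta_{ij}|\le1$. All the forms (13) are nonnegative, so $w^T\hat g+2\delta\ge0$ and

$$(u-w)^T\hat g\le\|\hat g\|_\Gamma\le|H^T\hat g|\le2\sqrt d\,(d+1)(w^T\hat g+2\delta).$$

Thus $u^T\hat g\le3d^2(w^T\hat g+2\delta)$. Since $|w|\le2$, it follows that $u^T\bar g\le3d^2(w^T\bar g+5\delta)$. On the slab $|w^T\zeta_{ij}|\le\gamma$, and $\omega_{ij}\,u^T\zeta_{ij}=|\omega_{ij}|\xi_{ij}$ by (1). Therefore

$$\operatorname{Av}_{I\times I}|\omega_{ij}|\,\xi_{ij}^{2k}(\xi_{ij}-3d^2\gamma)\le15d^2\delta.$$

The inequality $\xi^{2k+1}\le2\xi^{2k}(\xi-a)+(2a)^{2k+1}$, valid for $\xi,a\ge0$, now yields

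$$\operatorname{Av}_{I\times I}|\omega_{ij}|\,\xi_{ij}^{2k+1}\le30d^2\delta+(6d^2\gamma)^{2k+1}\le h\tau^{2k+1}.$$

A pair that is not weak has $|\omega_{ij}|\ge h$ or $\xi_{ij}=0$. By Jensen's inequality such pairs contribute at most $\tau$ to $\operatorname{Av}_{I\times I}\xi_{ij}$. Weak pairs contribute at most $\tau$ by Lemma 4(a). Consequently $u^T\Sigma u=\frac12\operatorname{Av}_{I\times I}\xi_{ij}^2\le\tau$. By the Cauchy-Schwarz inequality, the values of $u^Tz_i$ on the core of $I$ lie in an interval of length

$$2\sqrt{8d\tau}/\lambda=0.08\lambda.$$

*The two chosen cores are ordered.* Let $m_-$ and $m_+$ be the smallest and the largest values of $u^Tz_i$ on the union of the cores of large slabs. By (8),

$$\lambda^2\le(m_+-m_-)^2+\lambda^2/2,$$

so $m_+-m_->\lambda/2$.

A core with the most wins beats every other core either directly or through one intermediate core. Indeed, a core for which this fails would have more wins. Applying (11) along a path of at most three cores gives $u^Tz_i\ge m_+-0.24\lambda$ on $S_+$. In the same way $u^Tz_i\le m_-+0.24\lambda$ on $S_-$. Hence $S_-\preceq S_+$. ■

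### C. To order almost all pairs

*Lemma 7:* Let $t^-,t^+$ be unknown numbers. Suppose that an oracle, given $I\in\mathcal S$ with $|I|\ge N$, returns a true statement that is either "$\max_It\ge t^-$" or "$\min_It\le t^+$". Then in oracle-polynomial time one can partition $[n]$ into sets $\mathrm{Up}$, $\mathrm{Down}$ and $\mathrm{Rest}$ such that $t\ge t^-$ on $\mathrm{Up}$, $t\le t^+$ on $\mathrm{Down}$, and $|\mathrm{Rest}|<M$.

*Proof:* Start with $W=[n]$. While $|W|\ge M$, apply Theorem 6 to $W$ and then to the upper of the two resulting pieces. This gives subsets $S\preceq I\preceq S'$ of $W$ with at least $|W|/K^2\ge N$ elements each. Submit $I$ to the oracle. After the first answer move $S'$ from $W$ to $\mathrm{Up}$. After the second answer move $S$ from $W$ to $\mathrm{Down}$.

Both moves are correct. Each removes at least a fraction $K^{-2}$ of $W$. So there are at most $1+K^2\ln n$ steps, and every set $W$ that is split is reachable. The final $W$ is $\mathrm{Rest}$. ■

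*Theorem 8:* Given $k,h,\varepsilon$, a vector $w$ can be computed in polynomial time such that, if (6) holds, then with probability at least $1-2/n$

$$\mathcal E(f_w)\le D^{C(k+1)}\,h^{-4/(2k+1)}\Big(\varepsilon+\frac1{nh^2}\Big).$$

*Proof:* Lemma 7 is used on two levels. First, let $J\in\mathcal S$ with $|J|\ge N$. By (11), a vote against $J$ is an oracle for $t^-=\min_Jt$ and $t^+=\max_Jt$. Denote the resulting partition by $\mathrm{Up}^J,\mathrm{Down}^J,\mathrm{Rest}^J$.

Second, let $t_{(1)}\le\dots\le t_{(n)}$ be the order statistics and let $1\le r\le n-M$. Given $I$, compute its first-level partition. If $|\mathrm{Down}^I|\ge r$, then $\max_It\ge t_{(r)}$. Otherwise fewer than $r+M$ indices lie outside $\mathrm{Up}^I$, so $\min_It\le t_{(r+M)}$. This is an oracle for $t^-=t_{(r)}$ and $t^+=t_{(r+M)}$. Denote the resulting partition by $\mathrm{Up}_r,\mathrm{Down}_r,\mathrm{Rest}_r$.

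Call $(i,j)$ *certified* if it belongs to $\mathrm{Down}_r\times\mathrm{Up}_{r+M}$ for some $r\le n-2M$, or to $\mathrm{Down}^J\times J$ or $J\times\mathrm{Up}^J$ for an atom $J$ with $|J|\ge N$. Every certified pair satisfies $t_i\le t_j$. It is shown next that

$$\#\{(i,j):t_i<t_j,\ (i,j)\text{ is not certified}\}\le13nM. \tag{14}$$

If one index of such a pair lies in an atom $J$ with $|J|\ge N$, the other lies in $\mathrm{Rest}^J$. There are at most $nM$ pairs of this kind.

For the remaining pairs both indices are light. Put $\nu_i=\#\{r:i\in\mathrm{Rest}_r\}$, so that $\sum_i\nu_i\le nM$. Take an uncertified pair with $t_i<t_j$. Let $a=\#\{l:t_l\le t_i\}$, and call $g=\#\{l:t_i<t_l<t_j\}$ the gap of the pair. If $a<r\le a+g-2M$, then $t_i<t_{(r)}$ and $t_j>t_{(r+2M)}$. Thus $i\notin\mathrm{Up}_r$ and $j\notin\mathrm{Down}_{r+M}$, which forces $i\in\mathrm{Rest}_r$ or $j\in\mathrm{Rest}_{r+M}$. Hence

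$$g\le2M+\nu_i+\nu_j.$$

Charge the pair to an endpoint with the larger $\nu$. By Lemma 4(b), on either side of a given index at most $G+2N$ light indices form with it a pair of gap at most $G$. So $i$ is charged at most $2(2M+2\nu_i+2N)$ times. The total charge is at most $12nM$, and (14) follows.

Finally, solve the linear program

$$\text{maximize }\sum\eta_{ij}\quad\text{subject to}\quad0\le\eta_{ij}\le1,\quad\eta_{ij}\le w^T(X_j-X_i),$$

where $(i,j)$ runs over the certified pairs. An optimal solution has $\eta_{ij}=1$ whenever $t_i<t_j$, since otherwise adding a large multiple of $\theta$ to $w$ would improve it. By (14) and Lemma 2(b),

$$\mathcal E(f_w)\le C(M+D^2)/n.$$

By (9), $1/\tau\le D^C$, $K\le D^Ch^{-1/(2k+1)}$ and $1/\delta\le D^{C(k+1)}/h$. Substituting these bounds in (10) gives the stated inequality.

The sizes of the sets returned in Theorem 6 do not depend on the correctness of its output. So the running time is polynomial also when (6) or the event of Lemma 4 fails. ■

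## IV. Hard distributions

In the *sparse noisy parity problem* one is given $d$, $r\ge1$ and a power of two $c\le1$. One observes independent copies of $(U,\chi)$, where $U$ is uniform on $\{0,1\}^{d-1}$, $\chi\in\{-1,1\}$ and

$$\mathbf E[\chi\mid U]=c'\prod_{i\in S}(2U_i-1).$$

Here $c'\in[c,2c]$, and $S$ is an unknown set of $r$ coordinates.

*Hypothesis 9:* No randomized algorithm finds $S$ with probability at least $1/3$ in time $\operatorname{poly}(d,2^r,1/c)$.

This is a standard assumption of learning theory. For small $r$, known algorithms need time $d^{\Omega(r)}$ [16]. By [17], its failure would give polynomial-time learning of DNF formulas and of $O(\ln d)$-juntas under the uniform distribution.

The construction hides the parity in a small group of objects, of mass $m$. Pairs inside the group have mass $m^2$, so (3) allows their advantage to be as small as $m^{2/\beta}$. Only about $nm$ sample points belong to the group, and they cannot reveal so small an effect if $nm\cdot m^{4/\beta}$ is small. Errors in comparing the group with the other objects, however, are weighted by $m$. Balancing these quantities gives the exponent $\beta/(\beta+4)$.

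*Theorem 10:* Fix an instance of the parity problem. Let $m\le1/2$, $p\le c/(200r)$ and $T\ge1$ be powers of two. There is a distribution of $(X,Y)$ satisfying (1), with $b\le CT\ln(8r)$ and with $X\in\{0,1\}^d$ if $T=1$, that has the following properties.

(a) $\pi(h)=0$ for $h\le p^2$, $\pi(h)\le m^2/T$ for $h\le c/100$, and $\pi(h)\le2m$ for all $h$.

(b) If $n\le1/(1000r^2mp^4)$, then a sample of size $n$ can be simulated in polynomial time from parity examples, up to total variation distance $0.1$.

(c) From a rule $f$ with $\mathcal E(f)\le cm4^{-r}/2000$ one can find $S$ with probability at least $0.9$, using $\operatorname{poly}(d,2^r,T)$ operations and evaluations of $f$.

*Proof: A noisy conjunction.* Obtain $V$ from $U$ by replacing each coordinate by zero independently with probability $1/2$. The coordinates of $V$ are independent and equal one with probability $1/4$. Write $|v|_S=\sum_{i\in S}v_i$. Since $\mathbf E[2U_i-1\mid V_i=0]=-1/3$,

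$$\mathbf E[\chi\mid V=v]=c'(-1/3)^{r-|v|_S}.$$

Let $\sigma$ equal $\chi$ with probability $1/2$, and otherwise be an independent sign with mean $-c/2$. Then $e(v)=\mathbf E[\sigma\mid V=v]$ satisfies

$$e(v)\ge c/4\ \text{ if }|v|_S=r,\qquad e(v)\le-c/8\ \text{ if }|v|_S<r. \tag{15}$$

*The labels.* For distributions on the real line define the antisymmetric bilinear form $[\mu,\nu]=\iint\operatorname{sgn}(y-y')\,\mu(dy)\,\nu(dy')$. Let $\delta_y$ denote the point mass at $y$.

Let $\eta$ be independent of everything else and take the values $1,-1,-2$ with probabilities $\frac23,\frac1{12},\frac14$. Then $\mathbf E\operatorname{sgn}\eta=1/3$. The sum of two independent copies of $\eta$ is positive with probability $4/9$ and negative with probability $4/9$. So the form vanishes on the laws of $\eta$ and $-\eta$. The law $\nu_v$ of $\sigma\eta$ given $V=v$ is a mixture of these two laws, and hence

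$$[\nu_v,\nu_{v'}]=0,\qquad[\nu_v,\delta_0]=e(v)/3.$$

Let $\alpha_a$ put mass $(1\pm a)/2$ at $\pm5$. Put $\varphi(v)=\sum_i2^{-i}v_i\in[0,1)$, $a(v)=6p^2|v|_S$ and

$$\mu_v=\tfrac12\,\alpha_{a(v)}+p\,\delta_{3+\varphi(v)}+(\tfrac12-p)\,\nu_v.$$

One has $[\alpha_a,\alpha_{a'}]=(a-a')/2$, $[\alpha_a,\mu]=a$ for every $\mu$ on $(-5,5)$, and $[\delta_{3+\varphi(v)},\nu_{v'}]=1$. Bilinearity gives

$$[\mu_v,\mu_{v'}]=\tfrac94p^2(|v|_S-|v'|_S)+p^2\operatorname{sgn}(\varphi(v)-\varphi(v')), \tag{16}$$

$$[\mu_v,\delta_0]=\tfrac12a(v)+p+(\tfrac12-p)\,e(v)/3. \tag{17}$$

Define $\theta\in\mathbb R^d$ by

$$\theta^T(v,1)=t(v)=|v|_S+\varphi(v)/2-r+1/4.$$

Then $1/4\le|t(v)|\le r$, and $t(v)>0$ exactly when $|v|_S=r$. For $v\ne v'$, the expression (16) has the sign of $t(v)-t(v')$ and absolute value at least $p^2$. In (17) the first two terms sum to at most $2p\le c/100$, while the last has absolute value at least $c/50$ by (15). So (17) has the sign of $t(v)$ and absolute value at least $c/100$.

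*The distribution.* With probability $1-m$ let $X=0$ and $Y=0$. Otherwise draw $V$ and an independent scale $\ell$, uniform on $\{0,\dots,T-1\}$. Put $X=(8r)^\ell(V,1)$, and let $Y/10^\ell$ have law $\mu_V$.

For two objects of the same scale, $\omega$ is given by (16). If the first object has a larger scale than the second, or only the second is zero, then the first object dominates the second in absolute value, both in $\theta^TX$ and in $Y$. In this case $\omega$ is given by (17), and $\theta^T(X-X')$ has the sign of $t(V)$. This proves (1) and (a).

*Simulation.* If $\alpha_{a(v)}$ is replaced by $\alpha_0$, an observation can be generated from one parity example without knowing $S$. The Kullback-Leibler divergence of $\alpha_a$ from $\alpha_0$ is at most $a^2$. The divergence of the true sample from the simulated one is therefore at most

$$nm\cdot\tfrac12(6p^2r)^2\le0.018.$$

Pinsker's inequality gives (b).

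*Recovery.* Let $F$ be the event $f((8r)^\ell(V,1),0)>0$ and let $E=\{|V|_S=r\}$, so that $P(E)=4^{-r}$. By (2) and (17),

$$\mathcal E(f)\ge m(1-m)\frac c{100}P(E\triangle F).$$

Under the assumption of (c), $P(E\triangle F)\le0.1\cdot4^{-r}$. So $P(F\cap\{V_i=0\})$ is at most $0.1\cdot4^{-r}$ for $i\in S$, and at least $0.65\cdot4^{-r}$ for $i\notin S$. The law of $(V,\ell)$ is known, and $C16^r\ln d$ independent draws separate these two cases for all $i$ with probability at least $0.9$. ■

## V. Conclusions: final results and examples

The results of Sections III and IV are now combined. The first theorem needs neither a noise condition nor a computational hypothesis.

*Theorem 11:* There is a deterministic polynomial-time algorithm, using only $b$, the features and the order of the labels, that returns a linear rule $f_n$ with the following property. For every distribution satisfying (1), with probability at least $1-C/n$

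$$\mathcal E(f_n)\le\min_{k\ge0:\ d^k\le n/3}\ \inf_{0<h\le1}\ D^{C(k+1)}h^{-4/(2k+1)}\Big(\sqrt{\pi(h)}+\frac1{nh^2}\Big). \tag{18}$$

In particular, under (3)

$$\mathcal E(f_n)\le D^C\exp\big(C\sqrt{\ln n\,\ln D}\,\big)\Big(\frac{A^2}n\Big)^{\beta/(\beta+4)}. \tag{19}$$

*Proof:* One may assume $n\ge8$. Run the algorithm of Theorem 8 on one half of the sample, for all $k$ allowed in (18) and all $h,\varepsilon\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$. Among these $O(\ln^3n)$ rules choose one with the smallest empirical risk on the other half.

Fix $k$ and $h$ that attain the bound (18) within a factor of two. One may assume $h\ge1/n$, since otherwise the bound is trivial. Round $h$ down to the grid and round $\max(\sqrt{\pi(h)},1/n)$ up to the grid. The resulting parameters satisfy (6). Theorem 8 and Lemma 2(a), with $y=C\ln n$, give (18).

For (19) one may assume $A^2\le n$. Take $h=(A^\beta n^2)^{-1/(\beta+4)}$. Both terms in the parentheses of (18) are then at most $(A^2/n)^{\beta/(\beta+4)}$, and $h\ge n^{-1/2}$. The factor in front is at most $D^{C(k+1)}n^{2/(k+1)}$. The choice $k=\lfloor\sqrt{\ln(n/3)/\ln D}\rfloor$ is allowed, because $d^k\le D^{k^2}\le n/3$, and it gives (19). ■

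*Theorem 12:* Let $\beta\in(0,\infty)$.

(a) Every exponent $\rho<\beta/(\beta+4)$ is attainable.

(b) Under Hypothesis 9, no exponent $\rho>\beta/(\beta+4)$ is attainable, even for features in $\{0,1\}^d$.

(c) Under Hypothesis 9, no positive exponent is attainable if the factor $(db)^a$ in (4) is replaced by $(d\ln(b+2))^a$.

*Proof:* For every $s>0$,

$$C\sqrt{\ln n\ln D}\le s\ln n+\frac{C^2}{4s}\ln D.$$

Any fixed power of $D$ is at most $(db)^an^s$ for a suitable constant $a$. Thus (19) implies (a).

In (b) and (c), $\beta$ may be replaced by a slightly larger rational number. Suppose that an algorithm with the stated guarantee exists. Apply it to a sample of size $n=\lfloor1/(1000r^2mp^4)\rfloor$, simulated as in Theorem 10(b). If the distribution of Theorem 10 satisfies (3) with $A=1$, the guarantee holds with probability at least $2/3-0.1$. It then suffices to choose $1/p$, $1/m$ and $T$ polynomial in $d,2^r,1/c$ so that the guarantee implies

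$$\mathcal E(f_n)/m\le c\,4^{-r}/2000. \tag{20}$$

Indeed, Theorem 10(c) then finds $S$ with probability above $1/3$ in time $\operatorname{poly}(d,2^r,1/c)$, contrary to Hypothesis 9. Below, $C'$ depends only on $a,\beta,\rho$.

For (b) take $T=1$, $b=1$ and $m\in(p^\beta/4,p^\beta/2]$. Then $m^2\le(p^2)^\beta$ and $2m\le(c/100)^\beta$, so (3) holds with $A=1$ by Theorem 10(a). The guarantee gives

$$\mathcal E(f_n)/m\le C'd^ar^{2\rho}\,p^{\rho(\beta+4)-\beta}.$$

The exponent of $p$ is positive. Hence (20) holds for some $p\le c/(200r)$ with $1/p\le\operatorname{poly}(d,2^r,1/c)$.

For (c) take $m\in((c/100)^\beta/4,(c/100)^\beta/2]$ and $T\in[p^{-2\beta},2p^{-2\beta})$. Again (3) holds with $A=1$. Since $\ln(b+2)\le C'\ln(r/p)$, the guarantee gives

$$\mathcal E(f_n)/m\le C'\big(d\ln(r/p)\big)^a\,r^{2\rho}c^{-\beta}\,p^{4\rho},$$

and a polynomially small $p$ again yields (20). ■

*Remark 13:* Under Hypothesis 9, an exponent above $1/2$ is attainable if and only if $\beta>4$. For $\beta=1$ the critical exponent is $1/5$, while exhaustive search gives $2/3$. So fast rates for the convex risk cannot in general be transferred to the true risk by any efficient method, even when the optimal rule is linear. Part (c) shows that the precision of the features must also enter the sample size of an efficient method, although it does not enter the bounds of [1].

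Theorem 12 does not decide whether the endpoint $\beta/(\beta+4)$ itself is attainable. The hard distributions use many label values, so better rates are not excluded for binary labels. The degrees of the polynomials in Theorem 11 have not been optimized.

Two models covered by Theorem 11 are described next. In both, $G$ is an unknown strictly increasing function.

*Example 14:* Let $Y=G(\theta^TX+\sigma(X)\xi)$, where $\xi$ is standard normal and independent of $X$, and $\sigma$ is an unknown function with values in $(0,1]$. Then

$$\omega(x,x')=2\Phi\Big(\frac{\theta^T(x-x')}{\sqrt{\sigma^2(x)+\sigma^2(x')}}\Big)-1.$$

So (1) holds and $|\omega(x,x')|\ge\frac12\min(1,|\theta^T(x-x')|)$. Suppose that $P(X\ne X',\,|\theta^T(X-X')|<s)\le Bs$ for some $B\ge1$ and all $s>0$. Then (3) holds with $\beta=1$ and $A=2B$. Every exponent below $1/5$ is obtained in polynomial time, with no further condition on the distribution of the features.

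*Example 15:* Suppose that $\theta^Tx$ is injective on the support of $X$. Given $X$, let the label equal $G(\theta^TX)$ with probability at least $3/4$ and be arbitrary otherwise. If $\theta^Tx>\theta^Tx'$, then $\omega(x,x')\ge2\cdot\frac9{16}-1=\frac18$. Inequality (18) with $k=0$ and $h=1/8$ gives

$$\mathcal E(f_n)\le\frac{\big(d(b+\ln n)\big)^C}n.$$

For this model the true excess risk has, up to logarithmic factors in $n$, the order proved in [2] for the convex excess risk.
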